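# The Posterior Modes of Deep Generative Networks: One Smooth Mode on Average, and a Maximum at a Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a piecewise affine Deep Generative Network (DGN) is a mixture of truncated Gaussians, one for each region of the latent partition. We ask how many of these Gaussians keep their own mean after truncation, and where the other modes lie. For sign-symmetric random parameters, the expected number is **exactly one**, whatever the depth, widths, noise level and observation. Every other mode lies on a face of the partition. For Gaussian networks of width $n$, the expected number of modes on faces of codimension $k$ is asymptotic to $c_kn^{k/2}$, where the $c_k$ are the coefficients of an explicit expected determinant. Finally, at any fixed depth, the maximum a posteriori (MAP) code is a **vertex** of the partition with probability tending to one.

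## 1 Introduction

A DGN with ReLU, leaky-ReLU or absolute value activations is affine on each region $\omega$ of a partition $\Omega$ of its latent space $\mathbb R^S$. Balestriero, Paris and Baraniuk [1] used this to compute the posterior. On $\omega$ it is proportional to a Gaussian density with mean $\mu_\omega(x)$, and they concluded that variational distributions should be multimodal.

Yet a component need not produce a mode, because $\mu_\omega(x)$ may fall outside $\omega$. Conversely, components can meet in a peak on their common boundary. The mixture formula therefore leaves the number and the position of the modes open.

Earlier work approaches this question from three directions.

(i) Variational Laplace Autoencoders [2] search for the mode by damped iteration of $z\mapsto\mu_{\omega(z)}(x)$, treating it as a point of zero gradient.

(ii) Hand and Voroninski [3] show that the noiseless inversion loss of an expansive random generator has descent directions outside two small neighborhoods. They do not count the minima.

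(iii) Di Lillo [4] counts critical points of infinitely wide networks with smooth activations, and reports numerical divergence for ReLU. For finite ReLU networks, expected counts of regions and kinks are studied in [5, 6].

***In this paper we count the posterior modes of a random DGN on faces of every dimension, and we locate the highest one.***

Our contributions are as follows.

**[C1]** On average exactly one region contains its own $\mu_\omega(x)$. This holds at finite width and at any depth (Sec. 3.2).

**[C2]** We obtain the leading term of the expected number of modes in each codimension. The total is of the order of the square root of the number of regions (Sec. 4.1).

**[C3]** In a wide DGN, with high probability, exactly $S$ pre-activations vanish at the MAP code. This persists for data generated by the network and after Bayesian training on a fixed dataset (Sec. 4.2).

The Supplementary Material contains the proofs.

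## 2 Background

**Piecewise Affine DGNs.** Fix $\eta\in[-1,1)$ and let $\sigma(t)=\max(t,\eta t)$. We consider fully connected networks
$$h^1=W^1z+v^1,\qquad h^{\ell+1}=W^{\ell+1}\sigma(h^\ell)+v^{\ell+1},\qquad g=h^L\in\mathbb R^D,$$
with $L\ge2$, parameters $\theta$, hidden widths $n_1,\dots,n_{L-1}$, and $N$ hidden units in total. The *pattern* of $z$ is the vector in $\{-1,0,1\}^N$ of signs of its hidden pre-activations $h_j(z)$. The regions $\omega\in\Omega$ are the nonempty sets of points sharing a pattern with no zero. On $\omega$ we have $g(z)=A_\omega z+b_\omega$.

**Posterior Distribution.** The prior is $\mathcal N(0,I_S)$ and the noise is $\mathcal N(0,\Sigma_x)$, with $\Sigma_x\succ0$. Thus $p(z|x)\propto e^{-f(z)}$, where
$$f(z)=\tfrac12|z|^2+\tfrac12(g(z)-x)^T\Sigma_x^{-1}(g(z)-x).$$
An affine map $Az+b$ gives the Gaussian posterior with
$$\Sigma=(I+A^T\Sigma_x^{-1}A)^{-1},\qquad \mu=\Sigma A^T\Sigma_x^{-1}(x-b).\tag{1}$$
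Applied to $(A_\omega,b_\omega)$, this defines the $\Sigma_\omega$ and $\mu_\omega(x)$ of [1].

A *mode* is a local minimizer of $f$. Let $M_k$ be the number of modes at which exactly $k$ hidden pre-activations vanish. In particular,
$$M_0=\mathrm{Card}\{\omega\in\Omega:\mu_\omega(x)\in\omega\}.$$
The observation $x$ is arbitrary and fixed unless stated otherwise.

**Sign Symmetry.** To *flip* a hidden unit is to negate its incoming weights, its bias and its outgoing weights. This generally changes $g$. We call a random $\theta$ *sign-symmetric* if it has a density that is invariant under all flips. Independent weights and biases with even densities qualify.

Averaging over signs is a classical device in geometric probability and linear programming [7, 8]. Hanin and Nica [9] use it to replace the activations at a fixed input by independent masks. Here we apply it at a point selected by the network itself.

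## 3 Posterior Modes of Deep Generative Networks

### 3.1 Modes on the Faces of the Latent Partition

Let $q\in\{-1,0,1\}^N$ have zero set $I$. The *frozen network* replaces the activation of unit $j$ by multiplication by $d(q_j)$, where $d(1)=1$, $d(-1)=\eta$ and $d(0)=0$.

Its pre-activations $h_j^q$ and output $g^q(z)=A_qz+b_q$ are affine. Its energy $f^q$ is a strictly convex quadratic, with $\mu_q,\Sigma_q$ given by (1). By induction over layers, $z$ has pattern $q$ if and only if $\operatorname{sign}h^q(z)=q$, and then the two networks agree at $z$.

Let $E_q=\{z:h_I^q(z)=0\}$, and let $G$ be the Jacobian of $h_I^q$. When $E_q\ne\emptyset$, let $z_q$ minimize $f^q$ on $E_q$.

**Lemma 1.** *For almost every $\theta$ and every $q$ with $E_q\neq\emptyset$, the matrix $G$ has rank $|I|$, and $h_j^q(z_q)\ne0$ for all $j\notin I$.*

Thus at most $S$ units vanish at any point, and a point where $S$ vanish is a vertex of the partition. The Lagrange multiplier $\lambda$, defined by $\nabla f^q(z_q)=G^T\lambda$, satisfies
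$$\lambda=-(G\Sigma_qG^T)^{-1}h_I^q(\mu_q),\qquad z_q=\mu_q+\Sigma_qG^T\lambda.\tag{2}$$
Now let each unit $i\in I$ emit a free value $y_i$ instead of $0$, and set
$$\mathcal L(z,y)=f^q(z,y)-\lambda\cdot h_I^q(z,y),\qquad a=\nabla_y\mathcal L(z_q,0).$$

**Lemma 2.** *For almost every $\theta$, the only possible mode with pattern $q$ is $z_q$. If $z_q$ has pattern $q$, then it is a mode if and only if*
$$-a_i\le\lambda_i\le-\eta a_i\qquad\text{for all }i\in I.\tag{3}$$

This is an instance of the optimality conditions of Griewank and Walther [10]. We include a short proof. Write $\mathcal T_q$ for the event that $E_q\neq\emptyset$ and (3) holds.

### 3.2 Exactly One Component Contains Its Mean on Average

**Theorem 1.** *For every architecture, every sign-symmetric $\theta$, every $\Sigma_x$ and every $x$,*
$$\mathbb E\,\mathrm{Card}\{\omega\in\Omega:\mu_\omega(x)\in\omega\}=1.$$
*More generally,*
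$$\mathbb EM_k=\sum_{|I|=k}\mathbb P(\mathcal T_q)\le2^{-k}\binom Nk.\tag{4}$$
*In the term indexed by $I$, the pattern $q$ vanishes on $I$ and has uniform random signs elsewhere, independently of $\theta$.*

The iteration of [2] therefore has one interior fixed point on average, however many regions there are. The same symmetry controls the regions themselves.

**Lemma 3.** *Let $\theta$ be sign-symmetric and let $F_q$, for $q\in\{\pm1\}^N$, be flip-invariant events. The expected number of regions whose pattern $q$ satisfies $F_q$ is at most*
$$\Big(\sum_{k\le S}\binom Nk\Big)\,2^{-N}\sum_q\mathbb P(F_q).$$

## 4 Posterior Modes of Wide Deep Generative Networks

In this section the parameters are independent centered Gaussians. Put $m=(1+\eta^2)/2$. The entries of $W^1$ have variance $1$, those of $W^{\ell+1}$ have variance $1/(mn_\ell)$, and the biases have variance $\beta>0$. We let $n\to\infty$ with $n_\ell/n\to\nu_\ell\in(0,\infty)$ and everything else fixed.

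### 4.1 Number of Modes

Draw $A\in\mathbb R^{D\times S}$ with standard Gaussian entries and, independently, $b\sim\mathcal N(0,L\beta I_D)$. Define $\mu,\Sigma$ by (1), put $r=\Sigma_x^{-1}(A\mu+b-x)$, and let
$$K=\frac{(1-\eta)|r|}{2\pi\sqrt m}\sum_{\ell=1}^{L-1}\sqrt{\frac{\nu_\ell}{|\mu|^2+\ell\beta}}\left(I_S-\frac{\mu\mu^T}{|\mu|^2+\ell\beta}\right).$$

**Theorem 2.** *For $0\le k\le S$ we have $n^{-k/2}\,\mathbb EM_k\to c_k\in(0,\infty)$, where*
$$\sum_{k=0}^Sc_kt^k=\mathbb E\det(I_S+t\,\Sigma K).$$

The first layer alone creates at least $\binom{n_1}S$ regions, so Lemma 3 gives $\mathbb E\,\mathrm{Card}(\Omega)\asymp n^S$. Hence
$$\mathbb E[\text{number of modes}]\asymp\sqrt{\mathbb E\,\mathrm{Card}(\Omega)}.$$
Vertices account for all but a fraction $O(n^{-1/2})$ of this expectation.

### 4.2 The Maximum A Posteriori Code

Expected counts do not tell us which mode is the highest. That requires a different argument.

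**Theorem 3.** *For all large $n$, with probability at least $1-n^{-1/(24S+57)}$, the posterior has a unique global maximizer, and exactly $S$ hidden pre-activations vanish there.*

On this event, Lemma 1 shows that the MAP code differs from $\mu_\omega(x)$ for every adjacent region $\omega$. So the update of [2] moves away from the MAP code, whichever adjacent region is used to linearize.

**Corollary 1.** *Draw $\theta$ from its Bayesian posterior given a fixed, possibly empty, training set, with the above Gaussian law as prior. Let $x$ be either fixed or sampled from the DGN with parameters $\theta$. Then the conclusion of Theorem 3 holds with probability tending to one.*

The proof of Theorem 3 adds one unit to the first layer. If the MAP code can slide along a face, the new unit captures it on its kink with probability much larger than $1/n$. But the units are exchangeable and at most $S$ vanish at once, so this probability is $O(1/n)$.

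A one-dimensional continuum relative of this phenomenon is Sinai's result on Burgers' equation with Brownian data [11]. Nonsmooth minima in *parameter* space are studied in [12].

**Remark:** Theorems 1 and 2 concern expectations, and we do not prove that the counts concentrate. The modes may be shallow, so their number gives no lower bound on a variational gap. The exponent in Theorem 3 is not optimized.

## 5 Conclusions

The mixture formula for a wide random DGN has order $n^S$ components and, on average, order $n^{S/2}$ modes. On average only one mode is the center of its component, and the highest mode is typically a vertex. Exact MAP inference must therefore search the faces of the partition, where (3) certifies local optimality. The limiting law of $n^{-S/2}M_S$ remains open, as does the case of networks trained by EM or gradient descent.

## Broader Impacts

This work is theoretical. It shows that a zero-gradient test can reject the correct latent code, which matters when DGN inversion is used for reconstruction or anomaly detection.

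---

# Supplementary Material

Constants $c,C>0$ are independent of $n$ and may change from line to line. We use the standard bound $\mathbb P(\|X\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for an $a\times b$ standard Gaussian matrix $X$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The units of $I$ emit zero. Hence $h_I^q(z)=Gz+v_I+c_0$, where neither $G$ nor $c_0$ depends on their biases $v_I$. If $G$ has rank less than $|I|$, then $E_q\neq\emptyset$ confines $v_I$ to a proper affine subspace.

For $j\notin I$, add $t$ to the bias of $j$, and subtract $t\,d(q_j)$ times its outgoing column from the next bias vector. This adds $t$ to $h_j^q$ and leaves the other frozen pre-activations and $g^q$ unchanged. So $z_q$ is unchanged, and $h_j^q(z_q)=0$ for only one $t$. Fubini's theorem, with the weights fixed, concludes. ∎

### A.2 Proof of Lemma 2

Near a point with pattern $q$, we have $f=f^q$ on $E_q$. By strict convexity, such a point can be a mode only if it is $z_q$.

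Suppose that $z_q$ has pattern $q$. For $z$ near $z_q$, put $p=h_I(z)$. The true network is then the frozen one with $y=\sigma(p)$, so $f(z)=\mathcal L(z,\sigma(p))+\lambda\cdot p$. The quadratic $\mathcal L$ has gradient $(0,a)$ at $(z_q,0)$. Therefore
$$f(z)-f(z_q)=\sum_{i\in I}\big(\lambda_ip_i+a_i\sigma(p_i)\big)+\mathcal Q(z-z_q,\sigma(p)),$$
where $\mathcal Q$ is a quadratic form with $\mathcal Q(\Delta,y)\ge|\Delta|^2/2$. Condition (3) says exactly that each summand is nonnegative for both signs of $p_i$. This proves sufficiency.

For necessity, note that $p=G(z-z_q)+H\sigma(p)$, where $H$ is strictly triangular in the order of the layers. This equation determines $p$ from $z$. Since $G$ has full row rank, every small $p$ is attained by some $z$ with $|z-z_q|=O(|p|)$. Take $p=\pm te_i$ and let $t\downarrow0$. ∎

### A.3 Proof of Theorem 1

Fix $q$ with $|I|=k$. Flipping $j\notin I$ negates $h_j^q(z,y)$ and leaves the other frozen pre-activations and $g^q(z,y)$ unchanged. It therefore preserves $z_q$, $\lambda$, $a$ and $\mathcal T_q$.

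By Lemma 1, when $E_q\ne\emptyset$, exactly one of the $2^{N-k}$ combinations of these flips gives $\operatorname{sign}h^q(z_q)=q$. Lemma 2 and sign symmetry yield
$$\mathbb P(\text{some mode has pattern }q)=2^{-(N-k)}\,\mathbb P(\mathcal T_q).$$
Summing over $q$ gives the identity in (4). For $k=0$, the event $\mathcal T_q$ always holds, so $\mathbb EM_0=1$.

Flipping $i\in I$ negates $(\lambda_i,a_i)$ and preserves the other pairs. Condition (3) forces $a_i\ge0$, so it can hold for a pair and its negative only if $a_i=\lambda_i=0$. This is a null event, since (2) makes $\lambda$ an invertible affine function of $v_I$. Thus $\mathbb P(\mathcal T_q)\le2^{-k}$. ∎

### A.4 Proof of Lemma 3

Fix $\theta$ and $q$. After the flips encoded by $\epsilon\in\{\pm1\}^N$, the pattern $q$ occurs if and only if $(\epsilon_jq_j)_j$ is a sign vector of the $N$ affine functions $h_j^q$. These functions have at most $\sum_{k\le S}\binom Nk$ sign vectors without zeros. Average over $\epsilon$, multiply by $\mathbf 1_{F_q}$, take expectations and sum over $q$. ∎

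## B Proof of Theorem 2

Fix $I=\{1,\dots,k\}$, with unit $i$ in layer $\ell_i$, and let $q$ be random as in (4). Put
$$B_\ell=\partial g^q/\partial v^{\ell+1},\qquad C_\ell=\partial h_I^q/\partial v^{\ell+1}.$$

### B.1 Wide Frozen Networks

**Lemma 4.**

(a) *The norms of $A_q,b_q,G,h_I^q(0),B_\ell,C_\ell$ are bounded in every $L^p$, $p<\infty$, uniformly in $n$.*

(b) *The pair $(A_q,b_q)$ and the slope–intercept vectors of the functions $h_i^q-v_i$, $i\in I$, converge jointly in law to independent limits. These are $(A,b)$ and $\mathcal N(0,\mathrm{diag}(I_S,(\ell_i-1)\beta))$.*

(c) *For every $\epsilon>0$ there are $c,C$ with $\mathbb P(\|B_\ell B_\ell^T-I_D\|>\epsilon)\le Ce^{-cn}$.*

*Proof.* Let $\chi_j\in\mathbb R^{S+1}$ be the slope–intercept vector of $h_j^q$. Given the earlier layers and their masks, the vectors in layer $\ell$ are i.i.d. $\mathcal N(0,R_\ell)$, where $R_1=\mathrm{diag}(I_S,\beta)$ and
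$$R_{\ell+1}=\frac1{mn_\ell}\sum_{j\in\text{layer }\ell}d(q_j)^2\chi_j\chi_j^T+\mathrm{diag}(0,\beta).$$
Outside $I$ we have $\mathbb E\,d(q_j)^2=m$. By induction, Jensen's inequality bounds all moments of $R_\ell$, and the law of large numbers gives $R_\ell\to\mathrm{diag}(I_S,\ell\beta)$ in probability.

The units of $I$ feed nothing forward. Given $q$ and the vectors of all other hidden units, their vectors and those of the output are therefore independent Gaussians with these covariances. Omitting $v_i$ subtracts $\mathrm{diag}(0,\beta)$. This proves (b), and (a) for the first four quantities. The matrices $B_\ell,C_\ell$ are formed from products of masks and $W^2,\dots,W^L$, whose operator norms have bounded moments.

Finally, $B_{L-1}=I_D$. For a fixed vector $e$, conditionally on $B_\ell$,
$$|B_{\ell-1}^Te|^2\overset{d}{=}|B_\ell^Te|^2\,\frac1{mn_\ell}\sum_{j\in\text{layer }\ell}d(q_j)^2\xi_j^2,$$
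with i.i.d. standard Gaussians $\xi_j$. Bernstein's inequality and polarization give (c). ∎

### B.2 Probability of the Mode Condition

Condition on $q$ and on all parameters except $v_I$ and the outgoing columns of the units in $I$. This fixes $A_q,b_q,G,B_\ell,C_\ell$, as well as
$$\Gamma=G\Sigma_qG^T,\qquad \bar h=h_I^q(\mu_q)-v_I,\qquad r_q=\Sigma_x^{-1}(g^q(\mu_q)-x).$$
Write $\phi_s$ for the centered Gaussian density with covariance $s$ times the identity. If $\Gamma$ is invertible, (2) shows that $\lambda$ has conditional density $\det\Gamma\,\phi_\beta(\Gamma\lambda+\bar h)$.

Emitting $y_i$ amounts to adding $y_i$ times the outgoing column of $i$ to $v^{\ell_i+1}$. So $a_i$ is the inner product of that column with $\psi_{\ell_i}(\lambda)$, where
$$\psi_\ell(\lambda)=B_\ell^T\big(r_q+\Sigma_x^{-1}A_q\Sigma_qG^T\lambda\big)-C_\ell^T\lambda.$$
Given also $\lambda$, the $a_i$ are independent centered Gaussians with standard deviations $s_i(\lambda)=|\psi_{\ell_i}(\lambda)|/\sqrt{mn_{\ell_i}}$. With an independent $\xi\sim\mathcal N(0,I_k)$, we obtain $\mathbb P(\mathcal T_q)=\mathbb EX_n$, where
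$$X_n=\det\Gamma\int_{\mathcal R}\phi_\beta(\Gamma\lambda+\bar h)\,d\lambda,\qquad \mathcal R=\{\lambda:-s_i(\lambda)\xi_i\le\lambda_i\le-\eta s_i(\lambda)\xi_i\ \ \forall i\}.$$
By Lemma 1, singular $\Gamma$ contributes zero to both sides.

Let $Z=\sum_\ell(|\psi_\ell(0)|+\mathrm{Lip}\,\psi_\ell)$. Its moments are bounded, by Lemma 4(a) and $\Sigma_q\preceq I_S$. For a fixed constant $C_0$, every $\lambda\in\mathcal R$ satisfies
$$|\lambda|\le C_0Z|\xi|(1+|\lambda|)/\sqrt n.$$
The event $C_0Z|\xi|>\sqrt n/2$ has probability $O(n^{-p})$ for every $p$. Since $X_n\le1$, we may discard it.

On its complement, $\mathcal R$ lies in the ball of radius $2C_0Z|\xi|/\sqrt n$. Hence $n^{k/2}X_n\le C\det\Gamma\,(Z|\xi|)^k$, which is bounded in $L^2$.

Uniformly on that ball, Lemma 4 gives $|\psi_\ell(\lambda)|=|r_q|+o(1)$ and $\phi_\beta(\Gamma\lambda+\bar h)=\phi_\beta(\bar h)+o(1)$ in probability. Bounding $\mathcal R$ from inside and outside by boxes, we find
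$$n^{k/2}X_n-\det\Gamma\,\phi_\beta(\bar h)\prod_i\frac{(1-\eta)|r_q|\max(\xi_i,0)}{\sqrt{m\nu_{\ell_i}}}\longrightarrow0$$
in probability. Apply Lemma 4(b) and uniform integrability, then integrate out $\xi$ and the intercepts. With independent $w_i\sim\mathcal N(0,I_S)$,
$$n^{k/2}\,\mathbb P(\mathcal T_q)\to\mathbb E\left[\det(w_i^T\Sigma w_j)_{i,j\le k}\prod_i\frac{(1-\eta)|r|\,\phi_{\ell_i\beta}(w_i\cdot\mu)}{\sqrt{2\pi m\nu_{\ell_i}}}\right].$$

### B.3 Summation over the Units

There are $(1+o(1))n^k\prod_i\nu_{\ell_i}$ ordered tuples of distinct units in layers $\ell_1,\dots,\ell_k$. By (4),
$$n^{-k/2}\,\mathbb EM_k\to\mathbb E\,\frac1{k!}\int\det(w_i^T\Sigma w_j)\prod_i\varpi(dw_i),$$
where
$$\varpi(dw)=\frac{(1-\eta)|r|}{\sqrt{2\pi m}}\sum_\ell\sqrt{\nu_\ell}\,\phi_{\ell\beta}(w\cdot\mu)\,\phi_1(w)\,dw.$$
By the Cauchy–Binet formula, the quantity under the expectation is the coefficient of $t^k$ in $\det(I_S+t\Sigma\int ww^Td\varpi)$. Completing the square gives
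$$\int ww^T\phi_s(w\cdot\mu)\phi_1(w)\,dw=\frac1{\sqrt{2\pi(|\mu|^2+s)}}\left(I_S-\frac{\mu\mu^T}{|\mu|^2+s}\right),$$
so $\int ww^Td\varpi=K$.

Finally, $r=(\Sigma_x+AA^T)^{-1}(b-x)$ has all moments and is almost surely nonzero. Thus $K\succ0$ and $0<c_k<\infty$. ∎

## C Proof of Theorem 3

Here $\Lambda$ denotes a deterministic factor $C(\log n)^C$ that may change from line to line, and $n$ is large. Set
$$\tau=n^{-1/2},\qquad\delta=n^{-1/(12S+28)},\qquad\rho=2\delta^3,\qquad Q=[-\tau,\tau]^S.$$

### C.1 Sensitivity to an Additional Unit

Let $u$ be an independent copy of a column of $W^2$. Define $g(z,s)$ by adding $su$ to $h^2$. We call the regions of this network on $\mathbb R^{S+1}$ *cells*. Almost surely their closures cover the space. For $\omega\in\Omega$, let $B_\omega=\partial g/\partial v^2$ on $\omega$, so that $\partial_sg=B_\omega u$ on $\omega\times\{0\}$.

Part (b) below is a perturbation estimate of the kind used in [13].

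**Lemma 5.** *The following hold on an event $\mathcal G$ of probability at least $1-1/n$.*

(a) *We have $|g(0,0)|\le\Lambda$. On every cell, $\|\partial_zg\|\le\Lambda$ and $|\partial_sg|\le\Lambda\tau$.*

(b) *If the closures of two cells meet a ball of radius $\rho$ centered within distance $n$ of the origin, their values of $\partial_sg$ differ by at most $\Lambda\tau\sqrt\rho$.*

(c) *We have $B_\omega B_\omega^T\succeq I_D/2$ for every $\omega\in\Omega$.*

*Proof.* Every event discarded below has probability $O(n^{-p})$ for all $p$. We may assume that $|u|$, $\tau\|W^1\|$, $\tau|v^\ell|$ and $\|W^2\|,\dots,\|W^L\|$ are at most $C$. We may also assume that the entries of $W^1$, $v^L$ and $u/\tau$ are at most $\log n$ in absolute value. Then, on all cells,
$$|\partial_sh^\ell|\le C,\qquad \|\partial_zh^\ell\|\le C\sqrt n,\qquad |h^\ell(0,0)|\le C\sqrt n.$$

The first $\ell$ layers create at most $n^C$ cells and are independent of $W^{\ell+1}$. Consider the partial derivatives of $\sigma(h^\ell)$ on those cells, their pairwise differences, and $\sigma(h^\ell(0,0))$. A Gaussian union bound gives
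$$|w\cdot\zeta|\le\tau|\zeta|\log n\tag{5}$$
for each such vector $\zeta$ and each row $w$ of $W^{\ell+1}$. This proves (a). It also gives $|\partial_zh_j|\le\Lambda$ and $|\partial_sh_j|\le\Lambda\tau$ for every hidden unit.

At a fixed point, given the weights and the earlier biases, the pre-activations of a layer are independent with bounded densities. Take a $\rho$-net of polynomial size of the ball of radius $n$. Since $\rho n\ge\sqrt n$, Chernoff's bound shows that at each net point at most $\Lambda\rho n$ units have $|h_j|\le\Lambda\rho$. By the Lipschitz bounds, at most $\Lambda\rho n$ units therefore have different signs on the two cells in (b).

Let $\Delta^\ell$ be the difference between the two values of $\partial_s\sigma(h^\ell)$. Then $\Delta^1=0$. Separating the units that change sign gives
$$|\Delta^\ell|\le C|\Delta^{\ell-1}|+\Lambda\tau\sqrt{\rho n}.$$
So $|\Delta^{L-1}|\le\Lambda\sqrt\rho$, and (5) proves (b).

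The matrix $B_1B_1^T$ of a frozen network is flip-invariant. By Lemma 3 and Lemma 4(c) with $I=\emptyset$, part (c) fails with probability at most $Cn^Se^{-cn}$. ∎

### C.2 Tilting the Prior

Put $f_t(z)=f(z)-t\cdot z$, and let $\theta_t$ be $\theta$ with $v^1$ replaced by $v^1+W^1t$. The energy of $\theta_t$ at $z-t$ is $f_t(z)+|t|^2/2$, and the pre-activations correspond.

Let $\mathcal B$ be the set of parameters for which the conclusion of the theorem fails. The Gaussian shift formula and Cauchy–Schwarz give, for $t\in Q$,
$$\mathbb P(\theta\in\mathcal B)^2\le\mathbb E\big[e^{|W^1t|^2/\beta}\big]\,\mathbb P(\theta_t\in\mathcal B)\le C\,\mathbb P(\theta_t\in\mathcal B),\tag{6}$$
since the expectation equals $(1-2|t|^2/\beta)^{-n_1/2}$.

From now on, $t$ is uniform on $Q$ and independent of $(\theta,u)$. The function $V(t)=-\min f_t$ is finite and convex. Wherever it is differentiable, hence almost surely, $f_t$ has the unique minimizer $z(t)=\nabla V(t)$.

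Let $p_n$ be the probability that fewer than $S$ units vanish at $z(t)$. By (6) and Lemma 1, it suffices to prove
$$p_n\le\Lambda\delta.\tag{7}$$

On $\mathcal G$, comparison with $z=0$ shows that for all tilts in $2Q$ the minimizers satisfy $|z|\le\Lambda$ and $f(z)\le\Lambda$. In particular, $V$ is $\Lambda$-Lipschitz on $2Q$.

### C.3 Good Tilts

Write $z=z(t)$ and $r(z,s)=\Sigma_x^{-1}(g(z,s)-x)$. Let $\omega$ be the first region, in a fixed order of patterns, whose closure contains $z$. Put $\alpha=r(z,0)\cdot B_\omega u$ and $\epsilon=\delta^5\tau$. Consider three conditions:

- **(G1)** $f_t(z')-f_t(z)\ge\epsilon|z'-z|/(2\sqrt S)$ whenever $|z'-z|\ge\delta^3$.
- **(G2)** $|r(z,0)|\ge\delta$.
- **(G3)** $\alpha\ge\delta\tau$.

*Condition (G1) fails with probability at most $\Lambda\delta$.* The definition of $V$ gives
$$f_t(z')-f_t(z)\ge\pm\epsilon(z_i'-z_i)-\big[V(t\pm\epsilon e_i)-V(t)\mp\epsilon z_i\big].$$
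The two brackets are nonnegative and sum to $\Delta_i=V(t+\epsilon e_i)+V(t-\epsilon e_i)-2V(t)$. Hence
$$f_t(z')-f_t(z)\ge\epsilon\|z'-z\|_\infty-\max_i\Delta_i.$$
The integral of $\Delta_i$ over $t_i\in[-\tau,\tau]$ is at most $\epsilon^2$ times the variation of $\partial_iV$ over $[-2\tau,2\tau]$. On $\mathcal G$, its average over $Q$ is therefore at most $\Lambda\epsilon^2/\tau=\Lambda\epsilon\delta^5$. By Markov's inequality, $\max_i\Delta_i\le\epsilon\delta^4$ except with probability $\Lambda\delta$. This implies (G1).

*Condition (G2) fails with probability at most $\Lambda\delta$.* The derivative of $f_t$ at $z$ in the direction $t-z$ is nonnegative. On $\mathcal G$, this gives $|z-t|\le\Lambda|r(z,0)|$. Failure of (G2) then implies $|g(t)-x|\le\Lambda\delta$. That event has probability at most $\Lambda\delta$, because $v^L$ has a bounded density.

*Condition (G3) has probability bounded below.* Condition on $(\theta,t)$ satisfying (G2) and Lemma 5(c). Then $\alpha$ is a centered Gaussian with standard deviation at least $c\delta\tau$, so (G3) has probability at least $c$.

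Let $T=T(\theta,u)\subset Q$ be the set of tilts for which the minimizer is unique, has fewer than $S$ vanishing units, and satisfies (G1)–(G3). Among these requirements, only (G3) involves $u$. We have thus shown
$$\mathbb P(\mathcal G,\ t\in T)\ge c\,p_n-\Lambda\delta.\tag{8}$$

### C.4 Pinning the Minimizer

Add a first-layer unit with pre-activation $w\cdot z+v$ and outgoing column $u$. The new generator is $g(z,\sigma(w\cdot z+v))$. Denote its energy by $\hat f$. For $t\in T$, let $J(t)$ be the middle half of the interval $[\eta\alpha,\alpha]$. Its length is at least $c\delta\tau$.

**Lemma 6.** *On $\mathcal G$, let $t\in T$, $|w|\le\delta^6$, $v=-w\cdot z(t)$ and $\kappa\in J(t)$. Then $t+\kappa w\in2Q$, $|v|\le1$, and $z(t)$ is the unique minimizer of $\hat f_{t+\kappa w}$.*

*Proof.* Write $z=z(t)$. The first two claims follow from $|\kappa|\le\alpha\le\Lambda\tau$ and $|z|\le\Lambda$. Since $\hat f(z)=f(z)\le\Lambda$ and $\hat f(z')\ge|z'|^2/2$, we need only consider competitors $z'\ne z$ with $|z'|\le\Lambda$.

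Put $p=w\cdot(z'-z)$. Then
$$\hat f_{t+\kappa w}(z')-\hat f_{t+\kappa w}(z)=\big[f_t(z')-f_t(z)\big]+\big[\bar\alpha\,\sigma(p)-\kappa p\big].$$
Here $\bar\alpha$ is the average of $r(z',s)\cdot\partial_sg(z',s)$ over $s$ between $0$ and $\sigma(p)$. If $\sigma(p)=0$, take $\bar\alpha=\alpha$.

Suppose $|z'-z|\ge\delta^3$. By Lemma 5(a), the second bracket is at most $\Lambda\tau\delta^6|z'-z|$ in absolute value. By (G1), the first bracket is strictly larger.

Suppose $|z'-z|<\delta^3$. The segment of integration lies within distance $\rho$ of $(z,0)$. Lemma 5(a,b) and (G3) give
$$|\bar\alpha-\alpha|\le\Lambda\tau\delta^{3/2}=o(\alpha).$$
Thus $\eta\bar\alpha\le\kappa\le\bar\alpha$, and the second bracket is nonnegative. The first is positive because the minimizer of $f_t$ is unique. ∎

### C.5 Double Counting

Fix $(\theta,u)$ in $\mathcal G$ and $|w|\le\delta^6$. Define
$$\Psi(t,\kappa)=\big(t+\kappa w,\ -w\cdot z(t)\big),\qquad t\in T,\ \kappa\in J(t).$$

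Split $T$ according to the pattern $q$ of $z(t)$. On each part, $z(t)$ minimizes $f^q(z)-t\cdot z$ over $E_q$. It is therefore the restriction of an affine function of $t$, with linear part
$$\Pi_q=U(U^T\Sigma_q^{-1}U)^{-1}U^T\succeq0,$$
where the columns of $U$ are an orthonormal basis of $\ker G$.

This kernel is nontrivial, because fewer than $S$ units vanish. Also $\|A_qU\|\le\Lambda$, since $g$ is $\Lambda$-Lipschitz and equals $g^q$ on an open subset of $E_q$. Hence $\operatorname{Tr}\Pi_q\ge1/\Lambda$.

On each part, $\Psi$ is affine with Jacobian determinant $w^T\Pi_qw$. It is injective on the union of the parts where this determinant is nonzero. Indeed, if $\Psi(t,\kappa)=\Psi(t',\kappa')$, then Lemma 6 gives $z(t)=z(t')$. The patterns agree, so
$$0=\Pi_q(t-t')=(\kappa'-\kappa)\Pi_qw,$$
and therefore $\kappa=\kappa'$ and $t=t'$. Consequently
$$\mathrm{vol}(\operatorname{Im}\Psi)\ge c\,\delta\tau\int_Tw^T\Pi_{q(t)}w\,dt.\tag{9}$$

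Now draw $(w,v)$ like the other first-layer parameters, and draw an independent tilt $\hat t$ uniformly from $2Q$. Let $\mathcal E$ be the event that $\hat f_{\hat t}$ has a unique minimizer and the new unit vanishes there. The $n_1+1$ first-layer units are exchangeable, and almost surely at most $S$ of them vanish at any point. Thus
$$\mathbb P(\mathcal E)\le S/(n_1+1).$$

On the other hand, Lemma 6 shows that $\mathcal E$ occurs whenever $(\hat t,v)\in\operatorname{Im}\Psi$. On that set, $(\hat t,v)$ has density at least $c/\mathrm{vol}(Q)$. By isotropy,
$$\mathbb E_w\big[w^T\Pi_qw\,\mathbf 1_{|w|\le\delta^6}\big]\ge c\,\delta^{6(S+2)}\operatorname{Tr}\Pi_q.$$
Integrating (9), we obtain
$$\frac S{n_1+1}\ \ge\ \mathbb P(\mathcal E)\ \ge\ \frac{\tau\,\delta^{6S+13}}\Lambda\,\mathbb P(\mathcal G,\ t\in T).$$
Since $\delta^{6S+14}=\tau=n^{-1/2}$, this gives $\mathbb P(\mathcal G,\ t\in T)\le\Lambda\delta$. Together with (8), it proves (7). Finally, (6) yields
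$$\mathbb P(\theta\in\mathcal B)\le\Lambda\,n^{-1/(24S+56)}\le n^{-1/(24S+57)}$$
for large $n$. ∎

## D Proof of Corollary 1

The marginal density satisfies $p_\theta(x)\le C$ for all $\theta$ and $x$. Under the Gaussian law, $|\sigma(t)|\le|t|$ gives $\mathbb E|g(z)|^2\le C(1+|z|^2)$. For training points $x_i$, Jensen's inequality then gives
$$\mathbb E\prod_ip_\theta(x_i)\ge\exp\sum_i\mathbb E_{\theta,z}\log p_\theta(x_i|z)\ge c.$$
So the Bayesian posterior has density at most $C$ with respect to the Gaussian law, uniformly in $n$. This settles the case of fixed $x$.

If $x\sim p_\theta$, then $\mathbb E|x|^2\le C$. The pair $(\theta,x)$ has bounded density with respect to the product of the Gaussian law and Lebesgue measure. Let $e_n(x)$ be the failure probability in Theorem 3. For every $R$, the failure probability here is at most
$$C/R^2+C\int_{|x|\le R}e_n(x)\,dx.$$
Let $n\to\infty$, using dominated convergence, and then let $R\to\infty$. ∎
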